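# Exact Generalization Exponents of Geometric Graph Neural Networks with Lipschitz Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the generalization gap decays for a graph neural network (GNN) trained on a single $\epsilon$-graph, with $N$ nodes sampled from a closed $d$-dimensional manifold. The networks combine low-pass heat filters with arbitrary bounded Lipschitz node-wise updates. The degree $D$ grows polynomially in $N$, and the gap is measured in expectation, for the worst target. We bound it above and below by the volumes that the network's feature maps can sweep out. For densely connected networks the bounds match for every bounded input, up to a factor $N^{o(1)}$ and an additive term $D^{-1/2}N^{o(1)}$. Two consequences follow. First, suppose the last layer reads $m$ channels, no layer reads more, and $p=\min\{d,m\}\ge3$. For almost every input of sufficiently large bandwidth, the gap on a fully labelled graph is then $N^{-1/p+o(1)}$, provided $D\ge N^{2/p+c}$ for some $c>0$. Second, the limiting manifold neural network does not determine the exponent. For each $d\ge3$ we give two isometric tori with identical manifold networks whose GNNs, over a range of polynomial degrees, generalize at different polynomial rates.

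## I. Introduction

Node-level models are often trained on one large graph and then deployed on others. When the graphs are sampled from a common manifold, a GNN approaches a manifold neural network (MNN) [4], and this limit explains why one training graph can suffice. Wang, Cerviño and Ribeiro [1] used it to bound the generalization gap by $O((\log N/N)^{1/(d+4)})$. Their experiments show approximately straight lines on a log-log plot, but the slopes flatten as the network becomes deeper or wider. An exponent that depends only on $d$ cannot describe this behavior.

This paper identifies the exponent for GNNs whose node-wise updates are restricted by a Lipschitz constant rather than by a parameter count. The proof compares the GNN with a network built on the *expected* graph Laplacian, in place of the MNN. This removes the discretization bias from the error terms and shows when that bias changes the exponent.

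**GNN Generalization via Feature Volumes.** Let $R_E(\mathbf H)$ be the average loss of a network $\mathbf H\in\mathcal H$ on $n\le N$ labelled nodes of the training graph. Let $R_S(\mathbf H)$ be its expected loss on a new graph of the same size. Following [1], where $n=N$, the generalization gap is
$$GA=\min_{\mathbf H\in\mathcal H}R_S(\mathbf H)-\min_{\mathbf H\in\mathcal H}R_E(\mathbf H).\tag{1}$$
The filter outputs entering the last layer define a map from the manifold to $\mathbb R^m$. Let $V_j$ be the largest factor by which this map can multiply $j$-dimensional volume.

**Theorem (Informal).** *For densely connected GNNs with heat filters and bounded Lipschitz updates, on $\epsilon$-graphs of polynomial degree $D$, the worst-case expected gap is*
$$N^{o(1)}\max\Big\{n^{-1/2},\ \max_{3\le j\le d}(V_j/n)^{1/j}\Big\}\tag{2}$$
*whenever the maximum exceeds $D^{-1/2}$ by a power of $N$.*

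For a generic input, (2) becomes $n^{-1/\max\{2,\min\{d,m\}\}}N^{o(1)}$. The slope therefore flattens as width and depth add channels, and it stops changing when $m$ reaches $d$. For special inputs, $V_j$ can be a positive power of $\epsilon$. Such a volume disappears in the manifold limit and can still dominate (2).

**Related Works and Significance.** The closest work is [1], together with [2], [3], which give upper bounds through convergence to the MNN. Keriven and Viegas [5] extend this approach to a general risk decomposition for learning from one graph and bound the estimation error by covering numbers. Uniform bounds for message passing on random graphs appear in [6], and manifold limits of the training problem are studied in [7]. We know of no earlier matching exponents for this class, and of no earlier proof that the manifold limit can fail to determine them.

For independent data, the rate $n^{-1/p}$ for Lipschitz functions of $p\ge3$ variables is classical [8], [9]. Weed and Bach [10] describe its dependence on scale, and Chuang et al. [11] relate generalization to transport distances in feature space. Here the features are learned and are computed from the same dependent sample on which the loss is measured. We pass from Jacobians to covering numbers with Yomdin's quantitative Sard theorem [12].

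Our analysis of the graph Laplacian borrows three ideas: kernel expansions [13], interpolation of graph signals [14], [15], and residual estimates in a dual energy norm [16]. The separation of bias from fluctuation for graph spectra is also studied in [17]. We prove the form that we need.

**Organization.** Section II defines the networks. Section III states the convergence and generalization results and derives the slopes. Section IV treats the two tori, and Section V concludes. The appendix contains all proofs.

## II. Preliminaries

### A. Graph Convolutions and Graph Neural Networks

Let $\mathcal M$ be a closed, connected, smooth $d$-dimensional submanifold of a Euclidean space. Let $\mu$ be a probability measure on it with smooth positive density $\rho$. Draw $x_1,\dots,x_N$ independently from $\mu$ and set
$$[\mathbf W_N]_{ij}=\frac{c_d}{N\epsilon^{d+2}}\mathbf 1\{|x_i-x_j|\le\epsilon\},\qquad \mathbf L_N=\operatorname{diag}(\mathbf W_N\mathbf 1)-\mathbf W_N,$$
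where $c_d^{-1}=\int_{|v|\le1}v_1^2\,dv$. Throughout,
$$\epsilon=N^{-\gamma+o(1)},\qquad 0<\gamma<1/d,\qquad D=N\epsilon^d .$$
Degrees are of order $D$. The radius that gives the rate in [1] has $\gamma=1/(d+4)$.

The graph shift is the stochastic matrix $\mathbf S_N=e^{-\mathbf L_N}$, and low-pass filters are combinations of $\mathbf S_N,\dots,\mathbf S_N^K$. The input is a bounded Borel function $f:\mathcal M\to\mathbb R^F$. We write $\mathbf P_Nu=(u(x_i))_{i\le N}$ for sampling.

Starting from $u_0^N=\mathbf P_Nf$, layer $l=1,\dots,L$ collects filter outputs $z_l^N$ and applies an update $\varphi_l$ at every node:
$$u_l^N(i)=\varphi_l(z_l^N(i)),\qquad z_l^N=\begin{cases}(\mathbf S_N^ku_{l-1}^N)_{1\le k\le K}&\text{(plain wiring)},\\ (\mathbf S_N^ku_{j}^N)_{1\le k\le K,\ 0\le j<l}&\text{(dense wiring)}.\end{cases}\tag{3}$$
Dense wiring retains the filter outputs of earlier layers, in the spirit of [18]. Hidden signals have $W$ channels, and the output $u_L^N$ is scalar. The last layer thus reads
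$$m=\begin{cases}KF&L=1,\\ KW&L\ge2,\text{ plain wiring},\\ K(F+(L-1)W)&\text{dense wiring}\end{cases}\tag{4}$$
channels.

Fix $B\ge1$. The class $\mathcal H$ consists of all $\mathbf H=(\varphi_1,\dots,\varphi_L)$ in which each $\varphi_l$ is $B$-Lipschitz and bounded by $B$. An update may, for example, be a multilayer perceptron of any size that obeys these bounds. Banks of low-pass filters with bounded coefficients followed by a Lipschitz activation form a subclass for large $B$, after a truncation that does not affect their outputs.

### B. Manifold Convolutions and Manifold Neural Networks

The weighted Laplacian $\mathcal Lu=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla u)$ is self-adjoint on $L^2(\mu)$, with orthonormal eigenfunctions $\phi_i$ and eigenvalues $\lambda_i$. A signal has bandwidth $\lambda$ if its coordinates lie in the span of the $\phi_i$ with $\lambda_i\le\lambda$.

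The MNN is obtained from (3) by starting from $f$ and replacing $\mathbf S_N$ with $S=e^{-\mathcal L}$. We denote its features and signals by $z_l^0$ and $u_l^0$.

Constants $c,C>0$ may depend on $\mathcal M,\rho,f,\gamma$, the architecture, and any fixed auxiliary exponent. They never depend on $n$, $N$, $\mathbf H$ or the target. The notation $\tilde O$ hides powers of $\log N$, and $N$ is always assumed large.

## III. Convergence and Generalization Analysis via Averaged Networks

### A. Convergence of GNNs to Averaged Networks

The expected graph Laplacian is the positive semidefinite operator
$$\mathcal L_\epsilon u(x)=c_d\,\epsilon^{-d-2}\int_{|y-x|\le\epsilon}(u(x)-u(y))\,d\mu(y).$$
Let $\Pi$ be the orthogonal projection onto signals of bandwidth $\Lambda=\epsilon^{-2/(d+4)}$, and put
$$A=\Pi\mathcal L_\epsilon\Pi,\qquad T^t=e^{-tA}\Pi .$$
The projection serves to make the kernel $\kappa_t(x,y)$ of $T^t$ smooth.

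The *averaged network* is the MNN with $S^k$ replaced by $T^k$. Its features $z_l^\epsilon$ and signals $u_l^\epsilon$ are deterministic. The next result says that graph filters are close to samples of a smooth kernel, with no bias term.

**Proposition 1.** *Let $\mathbf T_{k,N}=[\kappa_k(x_i,x_j)/N]_{i,j\le N}$. For $1\le k\le K$,*
$$\mathbb E\min\{1,\|\mathbf S_N^k-\mathbf T_{k,N}\|_{\mathrm F}\}=\tilde O(D^{-1/2}),$$
*where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.*

### B. Generalization of GNNs

A target is a Borel function $g:\mathcal M\to[-1,1]$. A loss is a Borel function $\ell\ge0$ on $\mathbb R^2$ that is 1-Lipschitz in its first argument and satisfies $\ell(y,y)=0$. The first $n$ nodes are labelled, and
$$R_E(\mathbf H)=\frac1n\sum_{i\le n}\ell(u_L^N(i),g(x_i)),\qquad R_S(\mathbf H)=\mathbb E\,\ell(u_L^N(1),g(x_1)).$$
The worst-case expected gap is $\mathcal G(n,N)=\sup_{g,\ell}\mathbb E[GA]$.

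**Definition 1 (Feature volumes).** Let $s_1(x)\ge s_2(x)\ge\cdots$ be the singular values of the differential of $z_l^\epsilon$ at $x$, padded with zeros. Set $V_{l,0}=1$ and
$$V_{l,j}=\sup_{\mathbf H\in\mathcal H,\ x\in\mathcal M}s_1(x)\cdots s_j(x),\qquad r_l(n)=\max\Big\{n^{-1/2},\ \max_{3\le j\le d}(V_{l,j}/n)^{1/j}\Big\}.$$

**Theorem 1.** *Consider either wiring and any bounded input. For every $\tau>0$, all sufficiently large $N$, and all $1\le n\le N$,*
$$N^{-\tau}r_L(n)-N^{\tau}D^{-1/2}\ \le\ \mathcal G(n,N)\ \le\ N^\tau\Big(r_L(n)+\max_{1\le l<L}r_l(N)+D^{-1/2}\Big).\tag{5}$$
*The upper bound also holds for $\mathbb E\sup_{\mathbf H}|R_S(\mathbf H)-R_E(\mathbf H)|$, for every target and loss.*

*In particular, for dense wiring or $L=1$, if $r_L(n)\ge N^cD^{-1/2}$ for some $c>0$, then $\mathcal G(n,N)=r_L(n)N^{o(1)}$.*

The last assertion follows from (5). Under dense wiring, $z_l^\epsilon$ is part of $z_L^\epsilon$, so $r_l(N)\le r_L(n)$.

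**Remark 1.** The upper bound is uniform over $\mathcal H$, so it covers every subclass and every training algorithm. At $\gamma=1/(d+4)$ and $n=N$, it is at most
$$N^{-1/\max\{2,d\}+o(1)}+N^{-2/(d+4)+o(1)} .$$
For heat filters and node-averaged losses, this improves on the exponent $1/(d+4)$ in every dimension, at any fixed depth and without a bandwidth assumption.

**Remark 2.** The lower bound uses a target that depends on $N$, and it uses the freedom to choose the last update among all Lipschitz functions. It is not asserted for a subclass with a fixed finite number of weights. We also do not claim that the term $D^{-1/2}$ is optimal.

### C. The Slope of the Gap against the Number of Nodes

For generic inputs, the volumes are determined by counting channels.

**Corollary 1.** *Assume dense wiring, or $L=1$, or plain wiring with $W\ge F$. Put $p_*=\max\{2,\min\{d,m\}\}$, with $m$ as in (4). For every sufficiently large bandwidth and Lebesgue-almost every input of that bandwidth,*
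$$\mathcal G(n,N)=n^{-1/p_*}N^{o(1)}\qquad\text{whenever } D\ge N^cn^{2/p_*}\text{ for some }c>0 .$$
*In particular, if $p_*\ge3$ and $\gamma<(1-2/p_*)/d$, then*
$$\lim_{N\to\infty}\frac{\log\mathcal G(N,N)}{\log N}=-\frac1{\min\{d,m\}} .$$

At the radius used in [1], the last condition reads $\min\{d,m\}>(d+4)/2$. Hence, for $d\ge5$ and $m\ge d$, the true exponent at that radius is $1/d$. In the regime of the corollary, networks with $m\le d$ have an exponent that does not depend on $d$.

Under dense wiring, the slope flattens with both width and depth until it saturates. This is the direction of the trend reported in [1], although the corollary makes no assertion about the citation graphs used there.

For an arbitrary input, the MNN determines the slope as long as there are not too many labels.

**Corollary 2.** *Assume dense wiring or $L=1$. Let $p$ be the maximal rank of the differential of $z_L^0$, over all networks and all points, and let $p_*=\max\{2,p\}$. Then $V_{L,p}\ge c$, and $V_{L,j}\le C\epsilon^{2(j-p)}$ for $j\ge p$. Consequently,*
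$$\mathcal G(n,N)=n^{-1/p_*}N^{o(1)}$$
*whenever $n\le\epsilon^{-2p_*}$ and $D\ge N^cn^{2/p_*}$ for some $c>0$.*

## IV. An Example: One Manifold Network, Two Exponents

The restriction on $n$ in Corollary 2 cannot be dropped.

Let $\Gamma\subset\mathbb R^2$ be a smooth simple closed curve of length $2\pi$ that contains a straight segment. Consider the submanifolds
$$\mathcal M_0=(\mathbb S^1)^d,\qquad \mathcal M_1=\mathbb S^1\times\Gamma^{d-1}$$
of $\mathbb R^{2d}$, each with the uniform measure. In arc-length coordinates $(\theta_1,\dots,\theta_d)$, both are the flat torus $(\mathbb R/2\pi\mathbb Z)^d$. They have the same Laplacian, so for the input $f=\cos\theta_1$ they have the same MNN for every $\mathbf H$.

**Theorem 2.** *Let $d\ge3$, $L=1$, $K\ge d$, $f=\cos\theta_1$, and $0<\gamma<(d-2)/(d^2+4d-4)$. Then*
$$\mathcal G(N,N)\le N^{-\frac{1-\gamma d}{2}+o(1)}\ \text{ on }\mathcal M_0,\qquad \mathcal G(N,N)=N^{-\frac{1+2\gamma(d-1)}{d}+o(1)}\ \text{ on }\mathcal M_1 .$$
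*The gap on $\mathcal M_1$ is therefore larger by a power of $N$.*

On both tori, the MNN features depend on $\theta_1$ alone. On $\mathcal M_1$, however, Euclidean neighborhoods are slightly larger where $\Gamma$ bends. The filters record this effect with amplitude $\epsilon^2$, which is enough to spread the nodes over a $d$-dimensional set in feature space. The last layer can use that spread to fit the training labels.

As $\gamma\to0$, the two exponents in the theorem approach $1/2$ and $1/d$. No sharp generalization rate can therefore be a function of the MNN, $N$ and $\epsilon$ alone.

## V. Conclusion

We obtained matching exponents for the worst-case gap of geometric GNNs with heat filters and Lipschitz updates, for dense wiring or generic inputs, whenever the gap dominates the degree fluctuation $D^{-1/2}$. For generic inputs, the exponent is set by the smaller of the manifold dimension and the number of channels. For special inputs, it can be set by geometry that vanishes in the manifold limit. The exact rate below the level $D^{-1/2}$ remains open.

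## Appendix

### A. Properties of the Averaged Operator

Write $\|u\|_s=\|(1+\mathcal L)^{s/2}u\|_{L^2(\mu)}$ for the norm of the Sobolev space $H^s$.

**Lemma 1.** *There is a differential operator $\mathcal L_1$ with smooth coefficients such that, for every integer $s\ge0$,*
$$\|(\mathcal L_\epsilon-\mathcal L)u\|_{C^s}\le C\epsilon^2\|u\|_{C^{s+4}},\qquad \|(\mathcal L_\epsilon-\mathcal L-\epsilon^2\mathcal L_1)u\|_{C^s}\le C\epsilon^4\|u\|_{C^{s+6}} .$$

*Proof.* We have $|\exp_xw-x|^2=|w|^2+O(|w|^4)$. Taylor's formula writes this function as $\langle G(x,w)w,w\rangle$, where $G$ is smooth, symmetric, and equal to $I+O(|w|^2)$. Inverting $w\mapsto G^{1/2}w$ gives a smooth map $\chi_x(v)=\exp_x(v+O(|v|^3))$ with $|\chi_x(v)-x|=|v|$. Hence, for small $\epsilon$,
$$\mathcal L_\epsilon u(x)=c_d\,\epsilon^{-2}\int_{|v|\le1}\big(u(x)-u(\chi_x(\epsilon v))\big)\,a(x,\epsilon v)\,dv,$$
where $a$ is smooth and $a(x,v)=\rho(x)+\langle\nabla\rho(x),v\rangle+O(|v|^2)$.

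The integral is even in $\epsilon$ and vanishes at $\epsilon=0$. Its coefficient of $\epsilon^2$, multiplied by $c_d$, is $-\frac12\rho\Delta u-\langle\nabla\rho,\nabla u\rangle=\mathcal Lu$. Taylor's formula in $\epsilon$, differentiated $s$ times in $x$, gives both bounds. ∎

Let $(\nu_j,\psi_j)$, $j\le J$, be the orthonormal eigenpairs of $A$ on the range of $\Pi$ with $\nu_j\le\log^2N$. Let $\Pi_0$ be the orthogonal projection onto the span of these $\psi_j$.

**Lemma 2.** *For each fixed integer $s\ge0$, the following hold uniformly in small $\epsilon$.*

*(a) $T^t$ is bounded on $H^{2s}$ for $t\ge0$, and from $H^{-2s}$ to $H^{2s}$ for $t\ge1/2$. In particular, $\|\kappa_t\|_{C^s}\le C$ for $t\ge1/2$.*

*(b) $\|T^k-S^k\|_{L^2\to C^1}\le C\epsilon^2$ for $1\le k\le K$.*

*(c) $J$ and $\|\psi_j\|_{C^s}$ are $\tilde O(1)$. Moreover, for $k\ge1$,*
$$\|\mathcal L_\epsilon\psi_j-\nu_j\psi_j\|_\infty\le N^{-1},\qquad \Big\|\kappa_k-\sum_{j\le J}e^{-k\nu_j}\psi_j\otimes\psi_j\Big\|_\infty\le N^{-1},\qquad \|v-\Pi_0v\|_0\le\frac{C\|v\|_1}{\log N}.$$

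*Proof.* Lemma 1 and Sobolev embedding give
$$\|(\mathcal L_\epsilon-\mathcal L)u\|_s\le C\epsilon^2\|u\|_{s+d+4}.\tag{6}$$
On the range of $\Pi$ we have $\|u\|_{s+d+4}\le C\epsilon^{-1}\|u\|_s$, and so $\|(A-\mathcal L)u\|_s\le C\epsilon\|u\|_s$. By induction, $\|(1+A)^su\|_0$ and $\|u\|_{2s}$ are uniformly equivalent on this range. The spectral theorem and duality now give (a).

For (b), the term $(I-\Pi)S^k$ is smaller than any power of $\epsilon$. The remaining term is
$$T^k-\Pi S^k=-\int_0^kT^{k-t}(\mathcal L_\epsilon-\mathcal L)\Pi e^{-t\mathcal L}\,dt .$$
For $t\ge k/2$, use the smoothing property of $e^{-t\mathcal L}$, then (6), then (a). For $t\le k/2$, use the dual form of (6), which maps $L^2$ to $H^{-d-4}$, and then the smoothing property of $T^{k-t}$. In both cases the integrand is $O(\epsilon^2)$ from $L^2$ to $C^1$.

For (c), Weyl's law and $\|A-\mathcal L\Pi\|\le C\epsilon$ bound $J$. The equivalence of norms gives $\|\psi_j\|_{2s}\le C(1+\nu_j)^s$. Next,
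$$\mathcal L_\epsilon\psi_j-\nu_j\psi_j=(I-\Pi)\mathcal L_\epsilon\psi_j .$$
Its supremum norm is at most $C\Lambda^{-s}\|\mathcal L_\epsilon\psi_j\|_{2s+d}=\tilde O(\Lambda^{-s})$ for every $s$, and $\Lambda$ is at least a fixed positive power of $N$.

The omitted part of $\kappa_k$ is at most $e^{-(\log N)^2/2}\sup_x\kappa_{1/2}(x,x)$. Finally, $\|v-\Pi v\|_0\le\Lambda^{-1/2}\|v\|_1$, and
$$\|\Pi v-\Pi_0v\|_0^2\le\frac{\langle A\Pi v,\Pi v\rangle}{\log^2N}\le\frac{C\|v\|_1^2}{\log^2N}.\qquad∎$$

Since all signals are bounded, part (a) shows that the features $z_l^\epsilon$ are bounded in every $C^s$, uniformly over $\mathcal H$ and $N$. In particular, $V_{l,j}\le C$. Part (b) and induction over the layers give
$$\sup_{\mathbf H}\|z_l^\epsilon-z_l^0\|_{C^1}\le C\epsilon^2 .\tag{7}$$

### B. Proof of Proposition 1

Let $\mu_N$ be the empirical measure of the nodes. Give $\mathbb R^N$ the inner product $\langle w,w'\rangle_N=N^{-1}\sum_iw_iw_i'$, and put
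$$\mathcal E(w)=\langle\mathbf L_Nw,w\rangle_N=\frac{c_d}{2N^2\epsilon^{d+2}}\sum_{|x_i-x_j|\le\epsilon}(w_i-w_j)^2,\qquad \|w\|_{\mathcal E}^2=\|w\|_N^2+\mathcal E(w).$$
Let $U:\mathbb R^J\to\mathbb R^N$ have columns $\mathbf P_N\psi_j$, and let $\boldsymbol\nu=\operatorname{diag}(\nu_j)$. Adjoints and operator norms refer to $\langle\cdot,\cdot\rangle_N$.

**Step 1: Interpolation.** Take a maximal $\epsilon/10$-separated set in geodesic distance. Let $B_a$ be the balls of radius $\epsilon/5$ about its points. There are $O(\epsilon^{-d})$ balls, and they have bounded overlap. Choose a smooth partition of unity $\zeta_a$, supported in the $B_a$, with $|\nabla\zeta_a|\le C/\epsilon$.

Let $\Omega$ be the event that every ball contains between $cD$ and $CD$ nodes. Chernoff's bound gives $\mathbb P(\Omega^c)\le N^{-1}$. We work on $\Omega$.

For $w\in\mathbb R^N$, let $\bar w_a$ be its mean over the nodes in $B_a$, and set $v=\sum_a\bar w_a\zeta_a$. Write $a\sim b$ when $B_a$ and $B_b$ are within geodesic distance $2\epsilon$.

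Any two nodes in the union of two intersecting balls are adjacent. Any pair $a\sim b$ is joined by a chain of boundedly many intersecting balls. Jensen's inequality therefore gives
$$\sum_{a\sim b}(\bar w_a-\bar w_b)^2\le C\epsilon^{2-d}\mathcal E(w),\qquad \epsilon^d\sum_a\bar w_a^2\le C\|w\|_N^2,\qquad \|w-\mathbf P_Nv\|_N^2\le C\epsilon^2\mathcal E(w).\tag{8}$$
On $B_a$ we have $\nabla v=\sum_b(\bar w_b-\bar w_a)\nabla\zeta_b$. Thus $\epsilon^d\sum_a\sup_{B_a}|\nabla v|^2\le C\mathcal E(w)$, and $\|v\|_1\le C\|w\|_{\mathcal E}$.

For $h=v-\Pi_0v$, Lemma 2(c) gives
$$\|\mathbf P_Nh\|_N^2\le C\epsilon^d\sum_a\sup_{B_a}h^2\le C\|h\|_0^2+C\epsilon^{d+2}\sum_a\sup_{B_a}|\nabla h|^2\le\frac{C\|w\|_{\mathcal E}^2}{\log^2N}.$$
Here we used $\|\nabla\Pi_0v\|_\infty\le\tilde O(1)\|v\|_0$. Combining this with (8),
$$\operatorname{dist}(w,\operatorname{range}U)\le\frac{C\|w\|_{\mathcal E}}{\log N}\qquad\text{for all }w.\tag{9}$$

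**Step 2: The residual.** Fix $\psi=\psi_j$ and let $b=\mathbf L_N\mathbf P_N\psi-\mathbf P_N\mathcal L_\epsilon\psi$. Conditionally on $x_i$, the $i$th entry of $\mathbf L_N\mathbf P_N\psi$ is a sum of $N-1$ independent terms. Each is $\tilde O(N^{-1}\epsilon^{-d-1})$ and is nonzero with probability $O(\epsilon^d)$. The conditional mean of the sum is $(1-1/N)\mathcal L_\epsilon\psi(x_i)$. Hence
$$\mathbb E\|b\|_N^2=\tilde O(\epsilon^{-2}/D).$$

Define
$$G_{aa'}(x,y)=\frac{c_d}{2\epsilon^{d+2}}\mathbf 1\{|x-y|\le\epsilon\}\,(\psi(x)-\psi(y))\,\zeta_a(x)\zeta_{a'}(y),$$
$$Z_{aa'}=(\mu_N\otimes\mu_N-\mu\otimes\mu)G_{aa'},\qquad Y_a=(\mu_N-\mu)(\zeta_a\mathcal L_\epsilon\psi).$$
The kernel $G_{aa'}$ vanishes on the diagonal, is $\tilde O(\epsilon^{-d-1})$, and is supported in $B_a\times B_{a'}$. It is zero unless $a\sim a'$. The variance formula for a U-statistic gives
$$\mathbb EZ_{aa'}^2=\tilde O\big(\epsilon^{d-2}/N+\epsilon^{-2}/N^2\big)=\tilde O(\epsilon^{2d-2}/D).$$
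Also $\mathbb EY_a^2=\tilde O(\epsilon^{2d}/D)$.

Since $v(x)-v(y)=\sum_{a,a'}(\bar w_a-\bar w_{a'})\zeta_a(x)\zeta_{a'}(y)$, we have the identity
$$\langle b,w\rangle_N=\langle b,w-\mathbf P_Nv\rangle_N+\sum_{a\sim a'}(\bar w_a-\bar w_{a'})Z_{aa'}-\sum_a\bar w_aY_a .$$
By (8) and Cauchy–Schwarz, $|\langle b,w\rangle_N|\le CX_j\|w\|_{\mathcal E}$, where
$$X_j^2=\epsilon^2\|b\|_N^2+\epsilon^{2-d}\sum_{a\sim a'}Z_{aa'}^2+\epsilon^{-d}\sum_aY_a^2,\qquad \mathbb EX_j^2=\tilde O(1/D).$$

Set
$$\delta=\Big(\sum_jX_j^2\Big)^{1/2}+\|U^*U-I\|+J/N .$$
Each entry of $U^*U-I$ has mean zero and variance $\tilde O(1/N)$, so $\mathbb E\delta^2=\tilde O(1/D)$. Lemma 2(c) now yields
$$\|(1+\mathbf L_N)^{-1/2}(\mathbf L_NU-U\boldsymbol\nu)\|\le C\delta .\tag{10}$$

**Step 3: The semigroup.** Work on $\Omega\cap\{\delta\le1/2\}$, whose complement has probability $\tilde O(1/D)$. We have $\|e^{-t\mathbf L_N}(1+\mathbf L_N)^{1/2}\|\le1+t^{-1/2}$, so Duhamel's formula and (10) give
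$$\|e^{-t\mathbf L_N}U-Ue^{-t\boldsymbol\nu}\|\le C\delta,\qquad 0\le t\le K.\tag{11}$$

Let $w$ be a unit vector orthogonal to the range of $U$, and let $w(t)=e^{-t\mathbf L_N}w$. The adjoint of (11) gives $\|U^*w(t)\|\le C\delta$. Since $U^*U\ge1/2$, the projection of $w(t)$ onto the range of $U$ has norm at most $C\delta$. Then (9) implies
$$\frac{d}{dt}\|w(t)\|_N^2=-2\mathcal E(w(t))\le-c\log^2N\,\big(\|w(t)\|_N^2-C\delta^2\big).$$
As $\delta\ge1/N$, it follows that $\|w(k)\|_N\le C\delta$ for $1\le k\le K$.

The orthogonal projection onto the range of $U$ differs from $UU^*$ by $O(\delta)$. Together with (11), this proves
$$\|\mathbf S_N^k-Ue^{-k\boldsymbol\nu}U^*\|\le C\delta .$$

By (9) and the min-max principle, all but $J$ eigenvalues of $\mathbf L_N$ exceed $c\log^2N$. Thus $\mathbf S_N^k$ is within Frobenius distance $1/N$ of a matrix of rank at most $J$. The difference in the last display consequently has Frobenius norm at most $C\sqrt J\,\delta$. Finally, Lemma 2(c) gives $\|Ue^{-k\boldsymbol\nu}U^*-\mathbf T_{k,N}\|_{\mathrm F}\le1/N$. Taking expectations completes the proof. ∎

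### C. Proof of the Upper Bound in Theorem 1

We use three published results.

* **Quantitative Sard theorem [12].** Let $z$ map a $d$-dimensional unit ball into $\mathbb R^{m}$, with $\|z\|_{C^s}\le C_0$. Let $q=\min\{d,m\}$, $\beta_1\ge\dots\ge\beta_q\ge0$, and $0<r<1$. The image of the set where the singular values of $dz$ satisfy $s_i\le\beta_i$ for all $i$ is covered by $Cr^{-d/s}\sum_{j=0}^q\beta_1\cdots\beta_j\,r^{-j}$ balls of radius $r$. The constant depends only on $d,m,s,C_0$.
* **Entropy of smooth functions [8].** A bounded subset of $C^s(\mathcal M)$ has an $r$-net in the supremum norm whose log-cardinality is at most $Cr^{-d/s}$.
* **Dudley's bound [19].** Let a uniformly bounded class have $r$-nets in the supremum norm of log-cardinality $H(r)$. For $0<r_0\le1$,
$$\mathbb E\sup_h|(\mu_n-\mu)h|\le Cr_0+Cn^{-1/2}\Big(1+\int_{r_0}^1\sqrt{H(r)}\,dr\Big).$$

**Lemma 3.** *For every $\tau>0$, the class $\{u_l^\epsilon:\mathbf H\in\mathcal H\}$ satisfies*
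$$H(r)\le Cr^{-\tau}\max_{0\le j\le d}V_{l,j}\,r^{-j},\qquad 0<r<1.\tag{12}$$
*Any uniformly bounded class satisfying (12) for every $\tau>0$ has $\mathbb E\sup_h|(\mu_n-\mu)h|\le Cn^\tau r_l(n)$ for every $\tau>0$.*

*Proof.* Fix a feature map $z=z_l^\epsilon$. Partition $\mathcal M$ by rounding each $\max\{s_i(x),r\}$ up to a number $\beta_i\in\{r,2r,4r,\dots\}$. There are at most $C\log^d(2/r)$ parts. On each nonempty part,
$$\beta_1\cdots\beta_j\,r^{-j}\le2^d\max_{i\le j}V_{l,i}\,r^{-i}.$$
Apply the quantitative Sard theorem in finitely many charts, with $s$ large. It covers $z(\mathcal M)$ by at most $Cr^{-\tau/2}\max_jV_{l,j}r^{-j}$ balls of radius $r$.

On $z(\mathcal M)$, an update is determined up to $Cr$ by its values at the centers, rounded to multiples of $r$. This costs $C\log(2/r)$ in log-cardinality per center. The feature maps themselves have an $r$-net of log-cardinality $Cr^{-d/s}$. These estimates prove (12).

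Now apply Dudley's bound with $r_0=\min\{1,r_l(n)\}\ge n^{-1/2}$. The terms with $j\le2$ contribute at most $Cn^{-1/2}r_0^{-\tau/2}\log(2n)$. For $j\ge3$ we have $V_{l,j}\le Cnr_0^j$, so the contribution is at most
$$Cn^{-1/2}V_{l,j}^{1/2}\,r_0^{1-j/2-\tau/2}\le Cr_0^{1-\tau/2}.\qquad∎$$

**Lemma 4.** *For $\mathcal K\subset\mathcal H$, let $e_i(\mathcal K)=\sup_{\mathbf H\in\mathcal K}|u_L^N(i)-u_L^\epsilon(x_i)|$. For every $\tau>0$,*
$$\mathbb E\,e_i(\mathcal H)\le CN^\tau\Big(D^{-1/2}+\max_{1\le l<L}r_l(N)\Big).$$
*If all networks in $\mathcal K$ share the same deterministic updates $\varphi_1,\dots,\varphi_{L-1}$, then $\mathbb E\,e_i(\mathcal K)=\tilde O(D^{-1/2})$, uniformly in those updates.*

*Proof.* Let $b_i$ be $\sqrt N$ times the largest Euclidean norm of the $i$th row of $\mathbf S_N^k-\mathbf T_{k,N}$, over $k\le K$. Then
$$|((\mathbf S_N^k-\mathbf T_{k,N})w)_i|\le b_i\|w\|_N,\qquad \|b\|_N\le\sum_k\|\mathbf S_N^k-\mathbf T_{k,N}\|_{\mathrm F}.$$
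Let $\Xi$ be the supremum of $|(\mu_N-\mu)(\kappa_k(x,\cdot)u)|$ over $x\in\mathcal M$, $k\le K$, and all coordinates $u$ of $f,u_1^\epsilon,\dots,u_{L-1}^\epsilon$ arising in $\mathcal K$.

For corresponding graph and averaged signals $u^N$ and $u^\epsilon$, write
$$\mathbf S_N^ku^N-\mathbf P_NT^ku^\epsilon=(\mathbf S_N^k-\mathbf T_{k,N})u^N+\mathbf T_{k,N}(u^N-\mathbf P_Nu^\epsilon)+(\mathbf T_{k,N}\mathbf P_Nu^\epsilon-\mathbf P_NT^ku^\epsilon).$$
At node $i$, the three terms are bounded by $Cb_i$, $C\|u^N-\mathbf P_Nu^\epsilon\|_N$ and $C\Xi$. The updates are bounded and Lipschitz, so induction over the layers gives
$$e_i(\mathcal K)\le C\min\{1,\ b_i+\|b\|_N+\Xi\}.$$
The $e_i$ are exchangeable. Averaging over $i$ and using Proposition 1,
$$\mathbb E\,e_i(\mathcal K)\le\tilde O(D^{-1/2})+C\,\mathbb E\,\Xi .$$

The parameter $x$ adds only $C\log(2/r)$ to the entropy of the class defining $\Xi$. For $\mathcal K=\mathcal H$, Lemma 3 therefore bounds the contribution of layer $l$ to $\mathbb E\,\Xi$ by $CN^\tau r_l(N)$. A single fixed bounded function $u$ contributes $CN^{-1/2}\le CD^{-1/2}$. This covers the input $f$, and it covers every layer when the hidden updates are fixed. ∎

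Since the loss is Lipschitz,
$$\mathbb E\sup_{\mathbf H}|R_S-R_E|\le2\,\mathbb E\,e_1(\mathcal H)+\mathbb E\sup_{\mathbf H}\big|(\mu_n-\mu)\,\ell(u_L^\epsilon,g)\big| .$$
The functions $\ell(u_L^\epsilon,g)$ are bounded by $B+1$ and satisfy (12) with $l=L$. Lemmas 3 and 4 give the stated upper bound, after decreasing $\tau$ to absorb constants. It applies to $GA$ because $GA\le\sup_{\mathbf H}|R_S-R_E|$. ∎

### D. Proof of the Lower Bound in Theorem 1

**Step 1: The target.** Partition $\mathcal M$ into finitely many Borel cells of diameter at most $1/N$. Split each cell into two parts of equal measure, and let $g=1$ on one part and $g=-1$ on the other. Take $\ell(u,y)=|u-y|$. For $y=\pm1$ we have $\ell(u,y)\ge1-yu$, with equality when $|u|\le1$.

The functions $u_L^\epsilon$ are uniformly Lipschitz, so $|\int g\,u_L^\epsilon\,d\mu|\le C/N$. Lemma 4, applied to each single network, gives
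$$\min_{\mathbf H}R_S(\mathbf H)\ge1-\tilde O(D^{-1/2}).$$

Put $y_i=g(x_i)$. Draw $x_i'$ from $\mu$ conditioned on the cell of $x_i$, independently of everything else given that cell. The $x_i'$ are independent with law $\mu$. The $y_i$ are independent fair signs, and they are independent of the $x_i'$.

Fix any deterministic hidden updates, and write $z=z_L^\epsilon$ for the resulting feature map. Replacing $x_i$ by $x_i'$ changes $z$ by $O(1/N)$. The second part of Lemma 4 then yields
$$\mathbb E[GA]\ge\mathbb E\sup_\varphi\frac1n\sum_{i\le n}y_i\,\varphi(z(x_i'))-\tilde O(D^{-1/2}),\tag{13}$$
where $\varphi$ ranges over 1-Lipschitz functions bounded by 1.

The constant functions $\pm1$ show that the expectation on the right is at least $cn^{-1/2}$. It remains to treat the case $r_L(n)=(V/n)^{1/j}>n^{-1/2}$, where $V=V_{L,j}$ and $j\ge3$. In this case $V\ge N^{-d}$.

**Step 2: The features are spread out.** Choose the hidden updates and a point $x_0$ so that the product of the $j$ largest singular values of $dz(x_0)$ is at least $V/2$. Work in a chart from a fixed finite atlas, with $x_0$ uniformly far from the boundary of the chart.

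Some $j\times j$ minor $\omega$ of $dz$ satisfies $|\omega(x_0)|\ge cV$. Throughout the chart, $|\omega|\le CV$, and $\omega$ is bounded in every $C^s$. The interpolation inequality between $C^0$ and $C^s$ gives
$$|\nabla\omega|\le CV^{1-1/s}\le CVN^{d/s}.$$
Fix $\tau'>0$ and an integer $s>2d/\tau'$. Then $|\omega|\ge cV/2$ on the coordinate cube $Q$ of side $N^{-\tau'}$ centered at $x_0$.

Let $\Psi$ consist of the $j$ components of $z$ that enter $\omega$, and let $P$ be its Taylor polynomial of degree $s$ at $x_0$. We have $\|\Psi-P\|_{C^1(Q)}\le CN^{-2d}$. Hence the corresponding minor of $dP$ is at least $cV/4$ in absolute value on $Q$.

Fix the $d-j$ coordinates that do not enter the minor. By Bézout's theorem, every point of $\mathbb R^j$ has at most $s^j$ preimages under $P$ in the resulting slice of $Q$. The area formula and Fubini's theorem give $\mu(Q\cap P^{-1}(E))\le C|E|/V$ for every Borel set $E\subset\mathbb R^j$.

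Take $\eta=c_0r_L(n)$ with $c_0$ a small constant. Then $\eta\le1$, and $\eta$ is much larger than $\|\Psi-P\|_{C^0(Q)}$. For every $\xi\in\mathbb R^j$,
$$\mu\{x\in Q:|\Psi(x)-\xi|<\eta\}\le\frac{C\eta^j}{V}\le\frac1{2n}.\tag{14}$$

**Step 3: Fitting the labels.** Let $I$ be the set of indices $i\le n$ such that $x_i'\in Q$ and no other $x_{i'}'\in Q$, $i'\le n$, has $|\Psi(x'_{i'})-\Psi(x_i')|<\eta$. By (14), $\mathbb E|I|\ge n\mu(Q)/2$.

Consider the following function of the $j$ selected feature coordinates:
$$\varphi(\xi)=\sum_{i\in I}y_i\,\big(\eta/2-|\xi-\Psi(x_i')|\big)_+ .$$
Its cones have disjoint interiors, so $\varphi$ is 1-Lipschitz and bounded by 1. Conditionally on the positions, products of distinct signs have mean zero. Therefore
$$\mathbb E\,\frac1n\sum_{i\le n}y_i\,\varphi(\Psi(x_i'))=\frac{\eta\,\mathbb E|I|}{2n}\ge cN^{-d\tau'}r_L(n).$$
Insert this in (13), with $\tau'=\tau/(2d)$. ∎

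### E. Proofs of Corollaries 1 and 2

**Corollary 2.** Fix a network and a point at which $dz_L^0$ has rank $p$. By (7), $V_{L,p}\ge c$. The same estimate shows that, for every network, each singular value of $dz_L^\epsilon$ after the $p$th is at most $C\epsilon^2$. This gives the bounds on $V_{L,j}$.

If $\epsilon^2\le n^{-1/p_*}$, then $(V_{L,j}/n)^{1/j}\le Cn^{-1/p_*}$ for every $j\ge3$. Hence $r_L(n)\asymp n^{-1/p_*}$, and Theorem 1 applies. ∎

**Corollary 1.** It suffices to show that, for almost every input, some MNN has a point at which $dz_L^0$ has rank $p=\min\{d,m\}$. Indeed, (7) then gives $V_{L,p}\ge c$. No layer reads more than $m$ channels, so $V_{l,j}=0$ for all $l$ and all $j>p$. Thus $r_L(n)\asymp n^{-1/p_*}$ and $r_l(N)\le Cr_L(n)$, and (5) gives the conclusion.

Fix $x_0\in\mathcal M$ and define
$$\Theta:L^2(\mu)\to(T_{x_0}\mathcal M)^K,\qquad \Theta v=(\nabla S^kv(x_0))_{k\le K}.$$
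We claim that $\Theta$ is onto. Otherwise, some nonzero tuple $(w_k)$ annihilates its range. Let $k_0$ be the first index with $w_{k_0}\ne0$. Testing against $\phi_i$ gives
$$|\langle w_{k_0},\nabla\phi_i(x_0)\rangle|\le Ce^{-\lambda_i}|\nabla\phi_i(x_0)| ,$$
and the right side is square-summable. Bandlimited functions are dense in $C^1$, so $v\mapsto\langle w_{k_0},\nabla v(x_0)\rangle$ would be bounded in the $L^2$ norm. This is false, which proves the claim.

It follows that some minor of order $\min\{d,KF\}$ of the matrix $dz_1^0(x_0)$ is a polynomial $G_0(f)$ that does not vanish identically on bandlimited inputs.

Simple functions are dense in $L^2$. Hence there are disjoint Borel sets $E_1,\dots,E_{Kd}$ such that the vectors $\Theta\mathbf 1_{E_i}$ form a basis. Let $v_0=\sum_ii\,\mathbf 1_{E_i}$, and choose interpolating polynomials $\pi_i$ of degree at most $Kd$ with $\pi_i(v_0)=\mathbf 1_{E_i}$. Write $f^1$ for the first coordinate of $f$. For $j\ge1$, define the polynomial
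$$G_j(f)=\det\big[\Theta\,\pi_i(S^jf^1)\big]_{i\le Kd}.$$
Bandlimited functions approximate $v_0$ in $L^{2Kd}$, and each of them is $S^j$ applied to a bandlimited function. Thus $G_j$ does not vanish identically on bandlimited inputs either.

For every sufficiently large bandwidth, $G_0G_1\cdots G_L$ is therefore a nonzero polynomial on the finite-dimensional space of inputs. Take $f$ outside its zero set, which has measure zero. Then any hidden layer that reads $S^jf^1$ can produce a channel $u$ with any prescribed value of $\Theta u$, by using a linear combination of the $\pi_i$. There are three cases.

* If $L=1$, then $G_0(f)\ne0$ already gives rank $\min\{d,m\}$.
* Under dense wiring, every hidden layer reads $Sf^1$. The $KW(L-1)$ gradients contributed by hidden channels can be prescribed freely. They complete the gradients of $z_1^0$ to a family of rank $\min\{d,m\}$.
* Under plain wiring with $L\ge2$, let the first $L-2$ layers forward their first feature. Layer $L-1$ then reads $S^{L-1}f^1$, so all $KW$ gradients in $dz_L^0(x_0)$ can be prescribed.

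Finally, modify the polynomial updates outside the compact ranges of their inputs, so that they become bounded and Lipschitz. Successively multiply each update by a small positive constant, and undo this scaling inside the later updates. The resulting network belongs to $\mathcal H$. Its features differ from the original ones by an invertible diagonal matrix, so the rank is unchanged. ∎

### F. Proof of Theorem 2

On $\mathcal M_0$, the operator $\mathcal L_\epsilon$ is an even convolution operator, so $f=\cos\theta_1$ is an eigenfunction of it. Every $T^kf$ is then a multiple of $f$, and $V_{1,j}=0$ for $j\ge2$. Theorem 1 gives $\mathcal G(N,N)\le D^{-1/2}N^{o(1)}$, as claimed.

On $\mathcal M_1$, write $\mathcal L=-\alpha\Delta$ with $\alpha=\rho/2$. Let $q$ be the squared curvature of $\Gamma$. Put $q_1=1$ and $q_i=q(\theta_i)$ for $i\ge2$. The squared Euclidean distance from $\theta$ to $\theta+v$ is
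$$\sum_i\Big(v_i^2-\frac{q_i}{12}v_i^4-\frac{q_i'}{24}v_i^5\Big)+O(|v|^6).$$
In the direction $\omega\in\mathbb S^{d-1}$, the Euclidean $\epsilon$-neighborhood therefore has coordinate radius
$$\epsilon+\frac{\epsilon^3}{24}\sum_iq_i\omega_i^4+\frac{\epsilon^4}{48}\sum_iq_i'\omega_i^5+O(\epsilon^5).$$

Integrate $f(\theta_1)-f(\theta_1+v_1)$ over this neighborhood. Through order $\epsilon^{d+4}$, the terms containing $f'$ vanish by parity and because $q_1'=0$. The quadratic term contributes $-\frac1{48}\epsilon^{d+4}f''\sum_iq_i\int\omega_1^2\omega_i^4\,d\omega$ on the extra shell. Hence
$$\mathcal L_1f=\Big(a_0+a\sum_{i\ge2}q(\theta_i)\Big)f$$
for constants $a_0$ and $a>0$.

Define $Q_t=\int_0^te^{\alpha s\partial^2}q\,ds$ and
$$w(t)=e^{-\alpha t}\cos\theta_1\Big(1-\epsilon^2a_0t-\epsilon^2a\sum_{i\ge2}Q_t(\theta_i)\Big).$$
Then $w(0)=f$. By Lemma 1, $(\partial_t+\mathcal L_\epsilon)w=O(\epsilon^4)$ in every $H^s$, uniformly for $0\le t\le K$. The function $(I-\Pi)w$ is smaller than every power of $\epsilon$ in these norms, so also $(\partial_t+A)\Pi w=O(\epsilon^4)$. Duhamel's formula and Lemma 2(a) give
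$$T^kf=w(k)+O(\epsilon^4)\quad\text{in }C^1 .$$

The Jacobian determinant of $(T^1f,\dots,T^df)$ is consequently
$$a'\,\epsilon^{2(d-1)}\sin\theta_1\cos^{d-1}\theta_1\,\det\big[1,\ Q_k'(\theta_2),\dots,Q_k'(\theta_d)\big]_{k=1}^d+O(\epsilon^{2d}),\tag{15}$$
where $a'\ne0$.

The function $q$ vanishes on an interval but not identically, so it is not a trigonometric polynomial. Choose distinct positive integers $\xi_2,\dots,\xi_d$ with $\hat q(\xi_i)\ne0$. For $\xi\ne0$,
$$\hat Q_k(\xi)=\hat q(\xi)\,\frac{1-e^{-\alpha\xi^2k}}{\alpha\xi^2}.$$
The Fourier coefficient of the determinant in (15) at $(\xi_2,\dots,\xi_d)$ is thus a nonzero multiple of
$$\det\big[1,\ e^{-\alpha\xi_2^2k},\dots,e^{-\alpha\xi_d^2k}\big]_{k=1}^d .$$
This is a nonzero multiple of a Vandermonde determinant with distinct nodes. The leading term of (15) is therefore not identically zero, and $V_{1,d}\ge c\epsilon^{2(d-1)}$.

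The MNN features have rank one, so Corollary 2 gives $V_{1,j}\le C\epsilon^{2(j-1)}$. Since $N\epsilon^2\ge1$, the quantity $(\epsilon^{2(j-1)}/N)^{1/j}=\epsilon^2(N\epsilon^2)^{-1/j}$ is largest at $j=d$. The assumption on $\gamma$ is equivalent to
$$\frac{1+2\gamma(d-1)}{d}<\frac{1-\gamma d}{2}.$$
Thus $r_1(N)\asymp(\epsilon^{2(d-1)}/N)^{1/d}$, and this exceeds $D^{-1/2}$ by a power of $N$. Theorem 1 completes the proof. ∎
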